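# The Critical Entropy Coefficient of Normalized Policy Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy methods commonly divide advantages by their standard deviation and then add an entropy bonus with coefficient $\alpha$. We prove that this combination has a sharp phase transition, and we compute its location. For Gaussian policies with $d$-dimensional actions, the critical coefficient is $\sqrt{2/d}$. Above it, sampled gradient ascent sends a shared policy variance to infinity almost surely, for every environment, critic and mean network. Below it, the exact trust region update sends the covariance to zero and finds the unregularized optimum. This holds globally in linear-quadratic control and locally in smooth nonlinear problems, at an explicit asymptotic rate that is independent of the environment. For $N$ discrete actions, the critical coefficient is $v_N^{-1/2}\sim2/\log N$, where $v_N$ is the largest possible variance of a log-probability. Below it, the update reaches the unregularized optimum of every finite MDP, up to the order of the critic error, within a polynomial number of steps independent of the number of states. Above it, this fails even with one state.

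## KEYWORDS

Reinforcement learning, Trust region, Entropy bonus, Advantage normalization

## 1 INTRODUCTION

Policy gradient methods are standard tools for continuous control and for training language models. Trust region policy optimization [19] and proximal policy optimization (PPO) [20] stabilize them by limiting each policy change. Implementations typically add two further devices. Advantages are standardized within each batch [3], and an entropy bonus is added to keep the policy exploring [15].

The coefficient of this bonus is difficult to choose. Zou et al. [24] found that a small coefficient had little effect, whereas a large one made training diverge. They also encountered infinite policy variance, attributed it to ratio clipping, and proposed separate trust regions for the mean and the variance. Abdolmaleki et al. [1] used a similar separation against the opposite failure, premature collapse. Cui et al. [6] report the same sensitivity to the coefficient in language models.

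Existing convergence theory does not predict this behavior. Without normalization, a fixed coefficient defines a regularized optimum, which policy gradient methods find in finite MDPs [5, 14] and in linear-quadratic control [8, 23]. Linear convergence to the unregularized optimum is obtained by omitting the regularizer [7, 22] or by scheduling it to vanish [13]. Less is known with normalization. Hafner et al. [9] observe that it can overwhelm an entropy bonus. Mroueh [16] derives a scalar recursion for standardized binary rewards with a KL penalty. Akimoto [2] shows that a normalized Gaussian natural gradient method without a bonus learns the inverse Hessian of a quadratic.

This paper determines what the bonus does when advantages are normalized. Normalization turns the temperature into a dynamical variable, which rises or falls according to whether the standard deviation of $\log\pi(a|s)$ is above or below $1/\alpha$. For a Gaussian, that standard deviation is always $\sqrt{d/2}$. For finitely many actions, it is bounded. We derive exact thresholds in both cases. To our knowledge, these are the first such thresholds, and the first global convergence results for normalized updates with a constant entropy bonus in general finite MDPs and in linear-quadratic control.

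## 2 PRELIMINARIES

### 2.1 Reinforcement Learning and Normalized Advantages

Consider an MDP with reward $r$, transition kernel $P$, discount $\gamma\in(0,1)$ and a fixed start distribution. Put $H=1/(1-\gamma)$. For the policy $\pi_t$ at iteration $t$, write $V_t$, $Q_t$ and $A_t=Q_t-V_t$ for its value functions and advantage, $J_t$ for its expected return, and $\rho_t$ for its normalized discounted state distribution. These quantities contain no entropy rewards. Stars denote optimal quantities, and $\mathcal H$ denotes entropy. The performance difference identity [11] states that

$$J_{t+1}-J_t=H\,\mathbb E_{s\sim\rho_{t+1}}\mathbb E_{a\sim\pi_{t+1}}A_t(s,a).\tag{1}$$

The standard deviation of the advantage is

$$D_t=\big(\mathbb E_{s\sim\rho_t}\mathbb E_{a\sim\pi_t}A_t(s,a)^2\big)^{1/2}.$$

Unless stated otherwise, advantages are divided by $\hat D_t=\sqrt{D_t^2+\omega^2}$. The floor $\omega\ge0$ represents estimation noise or a numerical safeguard.

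### 2.2 Trust Region Updates with an Entropy Bonus

Fix $\alpha>0$ and a step size $\eta>0$ with $\lambda:=\eta\alpha<1$. At each state, maximizing

$$\mathbb E_\pi[A_t]/\hat D_t+\alpha\mathcal H(\pi)-(1/\eta-\alpha)\,\mathrm{KL}(\pi\|\pi_t)$$

gives

$$\pi_{t+1}(a|s)\propto\pi_t(a|s)^{1-\lambda}\exp\big(h_tQ_t(s,a)\big),\qquad h_t=\eta/\hat D_t.\tag{2}$$

For a Gaussian policy with mean $\mu_t$ and covariance $\Sigma_t=\Pi_t^{-1}$, put $b_t=\mathbb E_{\pi_t}\nabla_aQ_t$ and $G_t=-\mathbb E_{\pi_t}\nabla_a^2Q_t$. Replacing $Q_t$ in (2) by its best quadratic approximation in $L^2(\pi_t)$ gives the natural gradient step [12]

$$\Pi_{t+1}=(1-\lambda)\Pi_t+h_tG_t,\qquad \mu_{t+1}=\mu_t+h_t\Sigma_{t+1}b_t.\tag{3}$$

We call (3) the *joint update*. In the spirit of [1, 24], we also consider the *separated update*

$$\Pi_{t+1}=(1-\lambda)\Pi_t+h_tG_t^\circ,\qquad \mu_{t+1}=\mu_t+\eta_\mu\Sigma_tb_t/\hat D_t,\tag{4}$$

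where $0<\eta_\mu\le1/\sqrt2$ is an independent radius for the mean. For a full covariance, $G^\circ=G$. For a diagonal covariance, $G^\circ$ is the diagonal part of $G$.

## 3 THE CRITICAL ENTROPY COEFFICIENT

### 3.1 Effective Temperature

Under (2), the logits accumulate past action values with total weight $\beta_t$, where $\beta_{t+1}=(1-\lambda)\beta_t+h_t$. We call $\tau_t=1/\beta_t$ the *effective temperature*. The initial value $\beta_0$ is only bookkeeping and is chosen in each proof. When $\beta_t>0$,

$$\frac{\beta_{t+1}}{\beta_t}=1+\eta\Big(\frac1{\beta_t\hat D_t}-\alpha\Big).\tag{5}$$

If $\pi_t$ were exactly proportional to $e^{\beta_tQ_t}$, then $\beta_t^2D_t^2$ would be the state average of $\mathrm{Var}_{\pi_t}(\log\pi_t)$. This suggests a transition at $\alpha=v^{-1/2}$, where $v$ is the largest such variance in the policy class. In an MDP the action values keep changing, so this calculation is only a guide. The following theorems establish the transition.

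### 3.2 Explosion and Collapse of Gaussian Policies

We begin with a sampled algorithm. Each iteration collects $n\ge2$ actions $a_i=\mu_t(s_i)+L_tz_i$, where the $z_i\sim\mathcal N(0,I_d)$ are fresh independent draws and the invertible matrix $L_t$ is shared by all states. Let $\hat A_i$ be any advantage estimates, possibly depending on the whole history, that are standardized so that $\sum_i\hat A_i=0$ and $\sum_i\hat A_i^2\le n$. Update

$$L_{t+1}=L_t\exp(\eta\Gamma_t^\circ),\qquad \Gamma_t=\alpha I+\frac1n\sum_i\hat A_i(z_iz_i^\top-I).\tag{6}$$

In the diagonal case, (6) is the plain gradient step on the log standard deviations for the PPO objective on a fresh batch.

**Theorem 3.1.** *For every environment, every choice of advantage estimates and every rule for updating the mean, (6) satisfies*

$$\liminf_{t\to\infty}\frac{\mathcal H(\pi_t)}t\ge\eta\Big(\alpha d-\sqrt{2d(1-1/n)}\Big)\quad\text{almost surely}.$$

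*In particular, $\det\Sigma_t$ grows at least exponentially whenever $\alpha\ge\sqrt{2/d}$.* (See Appendix A.)

No reward can prevent this growth, because scaling up a penalty on large actions also scales up the divisor.

In linear-quadratic control we can describe both sides of the transition. Let $s'=Fs+Ba+\text{noise}$, with i.i.d. centered noise, and assume that the noise and the start state have finite second moments. Let $r=-\frac12(s^\top M_ss+a^\top M_aa)$ with $M_s,M_a\succ0$. Policies have the form $\mathcal N(-K_ts,\Sigma_t)$. A gain $K$ is *admissible* if $\sqrt\gamma(F-BK)$ has spectral radius below one. Put $G_*=-\nabla_a^2Q^*$ and

$$v=\tfrac12\big\|(G_*^\circ)^{-1/2}G_*(G_*^\circ)^{-1/2}\big\|_F^2,\qquad\alpha_c=v^{-1/2}.$$

Thus $\alpha_c=\sqrt{2/d}$ for a full covariance, and $\sqrt2/d\le\alpha_c\le\sqrt{2/d}$ for a diagonal one.

**Theorem 3.2.** *Run (3) or (4) from any admissible $K_0$ and any $\Sigma_0\succ0$, diagonal in the diagonal case. Then $K_t\to K^*$ and $\Sigma_t=\tau_t\big((G_*^\circ)^{-1}+o(1)\big)$. Moreover:*

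1. *If $\alpha<\alpha_c$, then $\tau_t\to\alpha\omega/\sqrt{1-\alpha^2/\alpha_c^2}$. In particular, $\Sigma_t\to0$ when $\omega=0$.*
2. *If $\alpha>\alpha_c$, then the covariance grows exponentially, with*
$$\tau_t/\tau_{t+1}\to1+\eta(\alpha_c-\alpha).\tag{7}$$
3. *For the joint update with $\omega=0$, (7) holds for every $\alpha$, and $\|K_t-K^*\|=O(\tau_t)$.*

(See Appendix C.)

The same threshold and rate govern nonlinear problems near their optimum. Call an MDP with finitely many states and actions in $\mathbb R^d$ *regular* if it meets three conditions:

- The reward is bounded above.
- Both $r$ and $P$ are $C^3$ in the action, with bounded second and third derivatives.
- Each $Q^*(s,\cdot)$ has a maximizer $a^*(s)$ at which $G_*(s)=-\nabla_a^2Q^*$ is positive definite.

**Theorem 3.3.** *In a regular MDP, run (3) with state-dependent means and covariances and with $\omega=0$. Put $\alpha_c=\sqrt{2/d}$.*

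1. *If $\alpha<\alpha_c$, every run with $\mu_0-a^*$ and $\Sigma_0\succ0$ sufficiently small satisfies (7), $\mu_t-a^*=O(\tau_t)$ and $\Sigma_t=\tau_t(G_*^{-1}+o(1))$.*
2. *If $\alpha>\alpha_c$, no run has $\mu_t\to a^*$ and $\Sigma_t\to0$.*

(See Appendix D.)

### 3.3 The Threshold for All Finite MDPs

For $N\ge2$ actions, let $v_N=\max_p\mathrm{Var}_p(\log p)$. Reeb and Wolf [18] show that the maximum is attained at a distribution $(1-x_N,\frac{x_N}{N-1},\dots,\frac{x_N}{N-1})$ with $0<x_N<1/2$, and that

$$\tfrac14\log^2(N-1)\le v_N\le\tfrac14\log^2(N-1)+1.$$

Put $\alpha_c=v_N^{-1/2}$. This is about $1.51$ for two actions and $0.17$ for $10^5$ actions.

We now allow inexact estimates. Fix $\omega\in[0,1]$, and run (2) with any critic $\hat Q_t$ and any divisor $\hat D_t$ such that

$$\|\hat Q_t-Q_t\|_\infty\le\omega,\qquad \hat D_t\ge\omega,\qquad|\hat D_t-D_t|\le2\omega.\tag{8}$$

Let $\pi_0$ have full support, and put $\ell=2+2\max_{s,a}\log(1/\pi_0(a|s))$. If $\hat D_t=0$, then $\pi_t$ is already optimal from the start distribution by (1), and the run stops. We consider runs that continue.

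**Theorem 3.4.**

1. *Let $\alpha<\alpha_c$ and $\kappa=1-\alpha/\alpha_c$. There is a number $C$, bounded by a polynomial in $H,\ell,1/\alpha,1/\kappa$, with the following property. For every finite MDP with rewards in $[0,1]$ and every $\eta\le1/C$, there are numbers $m_t>0$ such that, for $t\ge1$,*
$$\|V^*-V_t\|_\infty\le m_t,\qquad \pi_t(a|s)\le\exp\Big(2-\frac{V^*(s)-Q^*(s,a)}{m_t}\Big).$$
*If $\omega=0$, then $m_t\to0$. If $\omega>0$, then $m_t\le C\omega$ for all $t\ge C\eta^{-1}\log^2\frac2{\eta\omega}$.*

2. *Let $\alpha>\alpha_c$. Take a single state, with reward one for the first action and zero for the others. Use the uniform initial policy, an exact critic and $\hat D_t\ge D_t$. For all sufficiently small $\eta$, every $\pi_t$ gives probability at least $x_N$ to the zero-reward actions.*

(See Appendix E.)

The transition is discontinuous. With exact estimates and small steps, the worst-case limiting loss per time step jumps from zero to at least $x_N$. The bounds on $v_N$ imply that $x_N\to1/2$ as $N\to\infty$.

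Part 1 has two obstacles. Backing up Boltzmann policies without entropy rewards is not a contraction and can have several fixed points [4]. Also, $h_t$ is unbounded as $\omega\to0$, so a small $\eta$ does not make the policy change small. The proof uses the maximum of two potentials, one built on the current return and one on an average of past returns.

## 4 DISCUSSION

We consider how these results compare with earlier guarantees, what they imply for choosing $\alpha$, and which component of the algorithm causes the transition.

### 4.1 Comparison with Earlier Guarantees

In [5, 8, 14, 23], a constant coefficient leaves a permanent regularization bias. Under exact normalization, Theorems 3.2–3.4 show that a subcritical coefficient leaves none. The algorithm produces by itself a vanishing temperature, which [13] imposes through a schedule. The rate (7) contains no system matrix, discount factor or state covariance, although the time needed to approach that rate may depend on them.

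### 4.2 Entropy Coefficient Analysis

In Theorem 3.2, the exploration that survives below the threshold is proportional to $\alpha\omega$. It therefore disappears as advantage estimates become accurate. Above the threshold, no noise level keeps the variance bounded.

Zou et al. [24] report that learning fails when the entropy term has unit weight. This exceeds $\sqrt{2/d}$ for Hopper ($d=3$) and Walker2d ($d=6$), but not for InvertedPendulum ($d=1$). Their implementation differs from (6), so we do not claim to explain those runs.

### 4.3 Component Analysis

Theorem 3.1 involves no active clipping and holds for every positive variance step. Theorem 3.2 shows that a separate radius for the mean does not move the threshold. The transition therefore comes from the interaction of normalization with the bonus.

Our results do not cover several clipped epochs on one batch or optimizers with momentum. The convergence results assume tabular or linear means, and the first part of Theorem 3.3 is local.

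## 5 CONCLUSION

With normalized advantages, the entropy coefficient acts as a target for the variance of the log-probability. A policy class that cannot reach this target cools until estimation noise stops it. A Gaussian policy that always exceeds the target heats without bound. This yields the critical coefficients $\sqrt{2/d}$ and $v_N^{-1/2}$. Determining the threshold for a multi-epoch clipped update remains open.

## 6 APPENDIX

### A. Proof of Theorem 3.1

Let $S_t$ be the empirical standard deviation of $|z_1|^2,\dots,|z_n|^2$, with divisor $n$. The entropy is $\log|\det L_t|$ plus a constant. Since $\sum_i\hat A_i=0$, Cauchy–Schwarz gives

$$\mathcal H(\pi_{t+1})-\mathcal H(\pi_t)=\eta\operatorname{tr}\Gamma_t=\eta\Big(\alpha d+\frac1n\sum_i\hat A_i|z_i|^2\Big)\ge\eta(\alpha d-S_t).$$

The $S_t$ are i.i.d. with $\mathbb ES_t^2=2d(1-1/n)$. Jensen's inequality and the strong law of large numbers finish the proof. ∎

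### B. Identities for the Gaussian updates

Fix $\beta_0>0$. Put $w_t=h_t(1-\lambda)^{-t-1}$ and $W_t=\beta_t(1-\lambda)^{-t}=\beta_0+\sum_{k<t}w_k$. Then

$$\frac{w_t}{W_t}=\frac\eta{(1-\lambda)\beta_t\hat D_t},\qquad\frac{\Pi_t}{\beta_t}=\frac{\Pi_0+\sum_{k<t}w_kG_k^\circ}{W_t}.\tag{9}$$

Orthogonality of Hermite polynomials gives, at each state,

$$\mathrm{Var}_{\pi_t}Q_t=b_t^\top\Sigma_tb_t+\tfrac12\|\Sigma_t^{1/2}G_t\Sigma_t^{1/2}\|_F^2+\mathcal E_t,\tag{10}$$

where $\mathcal E_t$ is the squared $L^2(\pi_t)$ distance from $Q_t$ to the quadratic polynomials. For the joint update, put $R_t=b_t+G_t(\mu_t-a^*)$. Induction gives

$$\Big(\Pi_0+\sum_{k<t}w_kG_k\Big)(\mu_t-a^*)=\Pi_0(\mu_0-a^*)+\sum_{k<t}w_kR_k.\tag{11}$$

Let $\delta_t=\|\mu_t-a^*\|$. We use the maximum over states in a regular MDP. In linear-quadratic control, $a^*=-K^*s$ and we use the operator norm.

**Lemma B.1.** *For the joint update, suppose that $W_t\to\infty$, $G_t\to G_*$, $\delta_t\to0$ and $\|R_t\|=O(\delta_t^2+\tau_t)$. Then $\delta_t=O(\tau_t)$.*

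*Proof.* By (9), $\Pi_t/\beta_t\to G_*$. By (10), $\liminf\beta_t^2D_t^2\ge d/2$, so $w_t/W_t$ is bounded. Put $y_t=1+\sum_{k<t}w_k(\delta_k^2+\tau_k)$. Equation (11) gives $\delta_t=O(y_t/W_t)$. Hence $w_t\delta_t^2=o(y_t)$, while $w_t\tau_t=(w_t/W_t)(1-\lambda)^{-t}$. Therefore

$$y_{t+1}\le(1+o(1))y_t+O\big((1-\lambda)^{-t}\big).$$

It follows that $y_t=O((1-\lambda)^{-t})$, and so $\delta_t=O(\tau_t)$. ∎

### C. Proof of Theorem 3.2

Constants in this proof may depend on everything except $t$.

*Monotonicity.* We use the Lyapunov argument familiar from policy iteration [10]. For admissible $K_t$, let $X_t$ solve

$$X_t=M_s+K_t^\top M_aK_t+\gamma(F-BK_t)^\top X_t(F-BK_t).\tag{12}$$

Then $Q_t$ is quadratic, with $G_t=M_a+\gamma B^\top X_tB$. Its greedy gain is $K_t^+=\gamma G_t^{-1}B^\top X_tF$, and $b_t=G_tE_ts$ with $E_t=K_t-K_t^+$.

Both mean updates have the form $\mu_{t+1}=\mu_t+T_tb_t$ with $0\prec T_t\preceq G_t^{-1}$. For (3), this follows from $\Pi_{t+1}\succeq h_tG_t$. For (4), it follows from $\|\Sigma_t^{1/2}G_t\Sigma_t^{1/2}\|\le\sqrt2D_t$. Thus

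$$Q_t(s,\mu_{t+1})\ge Q_t(s,\mu_t)+\tfrac12b_t^\top T_tb_t.$$

Equivalently, replacing $K_t$ by $K_{t+1}$ on the right of (12) lowers it by at least $E_t^\top G_tT_tG_tE_t$. Since $M_s\succ0$, the gain $K_{t+1}$ is admissible, and

$$X_t-X_{t+1}\succeq E_t^\top G_tT_tG_tE_t.\tag{13}$$

Hence $X_t$ converges, $M_a\preceq G_t\preceq G_0$, and the gains are bounded. By (9), the eigenvalues of $\beta_t\Sigma_t$ lie between two positive constants.

*Convergence of the gain.* The expected cost of $\pi_t$ is $O(1+\tau_t)$. As $M_s\succ0$, we also have $\mathbb E_{\rho_t}|s|^2=O(1+\tau_t)$. Equation (10) now gives

$$\beta_t^2\hat D_t^2=\tfrac12\|\beta_t\Sigma_t^{1/2}G_t\Sigma_t^{1/2}\|_F^2+\omega^2\beta_t^2+O\big((1+\beta_t)\|E_t\|^2\big),\tag{14}$$

where the last term is nonnegative. If $W_t$ were bounded, then $\beta_t$ and (14) would be bounded, and (9) would force $W_t$ to grow geometrically. So $W_t\to\infty$, and therefore $\sum_tw_t/W_{t+1}=\infty$.

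For both updates, $T_t\succeq c(w_t/W_{t+1})I$ for some $c>0$. Summing (13) gives $\liminf\|E_t\|=0$. Passing to the limit in (12) along a subsequence shows that $\lim X_t$ solves the Riccati equation. It thus equals the unique positive semidefinite solution $X^*$. The standard inequality $X_t-X^*\succeq(K_t-K^*)^\top G_*(K_t-K^*)$ gives $K_t\to K^*$. Consequently $E_t\to0$ and $\Pi_t/\beta_t\to G_*^\circ$, and the first term of (14) tends to $v$.

*Part 1.* Suppose first that $\omega=0$, and fix any $\bar\beta>0$. By (5) and (14), there is $c>0$ such that, for large $t$, $\beta_t\le\bar\beta$ implies $\beta_{t+1}\ge(1+c)\beta_t$. We always have $\beta_{t+1}\ge(1-\lambda)\beta_t$. Thus $\liminf\beta_t\ge(1-\lambda)\bar\beta$, which proves $\beta_t\to\infty$.

If $\omega>0$, then $h_t\le\eta/\omega$ and $\beta_t$ is bounded. Define

$$\phi_u(\beta)=(1-\lambda)\beta+\frac{\eta\beta}{\sqrt{u+\omega^2\beta^2}}.$$

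For $0<u<\alpha^{-2}$, this map is increasing and all its positive orbits converge to $\sqrt{\alpha^{-2}-u}/\omega$. For each small $\epsilon>0$, eventually $\phi_{v+\epsilon}(\beta_t)\le\beta_{t+1}\le\phi_{v-\epsilon}(\beta_t)$. Comparing orbits and letting $\epsilon\to0$ gives the stated limit.

*Part 2.* Since $\liminf\beta_t^2\hat D_t^2\ge v$, equation (5) gives $\beta_t\to0$. Then (14) tends to $v$, which proves (7).

*Part 3.* The solution of (12) is smooth in the gain and is minimized at $K^*$. So $X_t-X^*$ and $K_t^+-K^*$ are $O(\delta_t^2)$. Since $R_t=G_t(K^*-K_t^+)s$, Lemma B.1 gives $\delta_t=O(\tau_t)$. As $E_t=O(\delta_t)$, the last term of (14) tends to zero. Equation (5) then gives (7). ∎

### D. Proof of Theorem 3.3

Put $\sigma_t^2=\max_s\|\Sigma_t(s)\|$. Since $\nabla_aQ^*(s,a^*(s))=0$, the performance difference identity gives $\|V^*-V_t\|_\infty=O(\delta_t^2+\sigma_t^2)$. The first three action derivatives of $Q_t-Q^*=\gamma P(V_t-V^*)$ obey the same bound. For $\delta_t,\sigma_t\le1$, Taylor's theorem therefore gives

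$$G_t=G_*+O(\delta_t+\sigma_t),\qquad R_t=O(\delta_t^2+\sigma_t^2),\qquad\mathcal E_t=O(\sigma_t^6).\tag{15}$$

*Part 1.* The positive constants $c,C$ below depend only on the MDP, $\alpha$ and $\eta$. Choose $\chi\in(0,1)$ with $\frac d2\big(\frac{1+\chi}{1-\chi}\big)^2<\alpha^{-2}$. Let $\beta_0$ be the largest number with $\Pi_0\succeq\beta_0G_*$ at all states. Then $\tau_0\le C\sigma_0^2$.

Suppose that $\delta_k$ and $\tau_k$ are below a sufficiently small constant for all $k\le t$. Induction with (9) and (15) shows that

$$(1-\chi)G_*\preceq G_k\preceq(1+\chi)G_*,\qquad\Pi_{k+1}\succeq(1-\chi)\beta_{k+1}G_*\qquad(k\le t).$$

So the update is well defined and $\sigma_k^2\le C\tau_k$. By (10),

$$\beta_t^2D_t^2\le\frac d2\Big(\frac{1+\chi}{1-\chi}\Big)^2+C\tau_t+C\beta_t\delta_t^2.$$

When $\beta_t\delta_t^2$ is below a small constant, (5) shrinks $\tau_t$ by a fixed factor. Otherwise, we use $\tau_{t+1}\le\tau_t/(1-\lambda)$. In either case,

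$$\tau_{t+1}\le\max\{(1-c)\tau_t,\ C\delta_t^2\}.\tag{16}$$

The matrix $\Omega=\sum_{k\le t}w_kG_k$ has bounded condition number. Hence $(\Pi_0+\Omega)^{-1}\Pi_0=I-(\Pi_0+\Omega)^{-1}\Omega$ has bounded norm, and (11) gives

$$\delta_{t+1}\le C\delta_0+C\max_{k\le t}(\delta_k^2+\tau_k).\tag{17}$$

If $\delta_0,\sigma_0\le\epsilon$ with $\epsilon$ small, (16) and (17) show inductively that $\delta_t=O(\epsilon)$ and $\tau_t=O(\epsilon^2)$ for all $t$. In particular, $W_t\to\infty$.

Let $\delta_\infty$ and $\tau_\infty$ be the upper limits of these sequences. Equations (16) and (11) give $\tau_\infty\le C\delta_\infty^2$ and $\delta_\infty\le C(\delta_\infty^2+\tau_\infty)$. For small $\epsilon$, both must vanish. Thus $G_t\to G_*$ and $\Pi_t/\beta_t\to G_*$, and Lemma B.1 gives $\delta_t=O(\tau_t)$. Finally, (10) gives $\beta_t^2D_t^2\to d/2$, which proves (7).

*Part 2.* On such a run, $G_t\to G_*$ and $\Pi_t\to\infty$. By (9), $W_t\to\infty$ and $\Pi_t/\beta_t\to G_*$. Then (10) gives $\liminf\beta_t^2D_t^2\ge d/2$, so $\beta_t\to0$ by (5). This contradicts $\Pi_t\to\infty$. ∎

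### E. Proof of Theorem 3.4

For part 1, we view the logits as averages of past action values, as in [17, 21]. Take $\beta_0=0$ and put $\theta_t=h_t/\beta_{t+1}$, so that $\theta_0=1$. For any sequence $f_t$, define its running average by $\bar f_{t+1}=(1-\theta_t)\bar f_t+\theta_tf_t$. Put

$$e_t=\|V^*-V_t\|_\infty,\qquad\Delta_t=J^*-J_t,\qquad m_t=\bar e_t+H(\ell\tau_t+2\omega).$$

We have $\pi_t\propto e^{Z_t}$, where $Z_0=\log\pi_0$ and $Z_{t+1}=(1-\lambda)Z_t+h_t\hat Q_t$. For $t\ge1$,

$$-\omega-\tfrac12\ell\tau_t\le\tau_tZ_t-\bar Q_t\le\omega,\qquad\bar Q_t=r+\gamma P\bar V_t.\tag{18}$$

Since $v_N\ge v_2>1/4$, we have $\alpha<2$. We take $\eta\le1/4$, so that $\lambda\le1/2$. All three lemmas concern $t\ge1$. We often omit $t$ and mark iteration $t+1$ by a prime.

**Lemma E.1.** *We have $\Delta\le\bar\Delta+H(\ell\tau+2\omega)$ and $e\le\gamma\bar e+H(\ell\tau+2\omega)\le m$.*

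*Proof.* Let $U_t=\log\sum_ae^{Z_t(s,a)}$, so that $U_0=0$. The Gibbs variational formula and $\mathcal H\ge0$ give

$$U_{t+1}\ge\mathbb E_{\pi_t}Z_{t+1}+\mathcal H(\pi_t)\ge(1-\lambda)U_t+h_t(V_t-\omega).$$

Hence $\tau U\ge\bar V-\omega$. By (18), we also have $\tau U\ge\max_a\bar Q-\omega-\ell\tau/2$ and $\mathbb E_\pi\bar Q\ge\tau U-\tau\log N-\omega$. With $\zeta=\ell\tau+2\omega$, these yield

$$\mathbb E_\pi[r+\gamma P\bar V]\ge\max\{\bar V,\max_a\bar Q\}-\zeta.$$

Iterating the Bellman operator of $\pi$ gives $V\ge\bar V-H\zeta$, which proves the first claim. One more application gives $V\ge\max_a\bar Q-H\zeta\ge V^*-\gamma\bar e-H\zeta$. ∎

**Lemma E.2.** *There is an absolute constant $c>0$ such that, for $\chi\in(0,1)$ and $\eta\le c\chi^3/(H\ell^7)$,*

$$\Delta'\le\Delta-H\eta(\kappa\hat D-5\omega-\chi m).$$

*Proof.* Implicit constants here are absolute. At a fixed state, put $\xi=\log\pi+\mathcal H(\pi)$ and $Y=(6+|\xi|)/\ell$. From $\sum_a\pi(a)^{1-1/\ell}\le N^{1/\ell}$, we get $\mathbb E_\pi e^Y\le e^4$.

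Both $Q$ and $\bar Q$ lie between $Q^*-m$ and $Q^*$. Thus (18) gives $|Q-\tau Z|\le2m$ and $|A-\tau\xi|\le4m$. It follows that $|A|$ and $|\hat Q-\mathbb E_\pi\hat Q|$ are at most $m\ell Y$. Write $\pi'\propto\pi e^u$, where

$$u=h(\hat Q-\mathbb E_\pi\hat Q)-\lambda\xi,\qquad\mathbb E_\pi u=0,\qquad|u|\le\epsilon Y,\qquad\epsilon=(hm+\lambda)\ell.$$

Fix $\delta\in(0,1)$, to be chosen below.

*Case 1: $\hat D\ge\delta m$.* Then $\epsilon\le3\eta\ell/\delta$, which will be at most $1/2$. Taylor expansion and the exponential moment of $Y$ give, at every state,

$$\mathbb E_{\pi'}A=\mathbb E_\pi[Au]+O(m\ell\epsilon^2)=O(m\ell\epsilon),\qquad\|\pi'-\pi\|_1=O(\epsilon).$$

We also have the standard bound $\|\rho'-\rho\|_1\le H\max_s\|\pi'-\pi\|_1$. So (1) gives

$$(\Delta-\Delta')/H\ge\mathbb E_\rho\mathbb E_\pi[Au]-O(H\ell^3m\eta^2/\delta^2).$$

Condition (8) implies $D(D-\omega)/\hat D\ge D-3\omega$. To see this, use $\hat D\le D+2\omega$ when $D\ge\omega$, and $\hat D\ge\omega$ otherwise. By Cauchy–Schwarz and $\mathbb E_\pi\xi^2\le v_N$,

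$$\mathbb E_\rho\mathbb E_\pi[Au]\ge hD(D-\omega)-\lambda D\sqrt{v_N}\ge\eta(\kappa D-3\omega)\ge\eta(\kappa\hat D-5\omega).$$

*Case 2: $\hat D<\delta m$.* Put $\mathcal K=\mathrm{KL}(\pi'\|\pi)$. Up to a constant, $h\hat Q=\log(\pi'/\pi)+\lambda\xi$. The Gibbs variational formula therefore gives

$$h\langle\pi'-\pi,\hat Q\rangle\ge\mathcal K+\lambda\mathbb E_{\pi'}\xi\ge\tfrac12\mathcal K-\tfrac12\log\mathbb E_\pi e^{-2\lambda\xi}\ge\tfrac12\mathcal K-O(\lambda^2\ell^2).$$

By Pinsker's inequality, replacing $\hat Q$ with $Q$ changes the inner product by at most $\omega\sqrt{2\mathcal K}\le\mathcal K/(2h)+h\omega^2$. Since $\omega\le\hat D$, we obtain $\mathbb E_{\pi'}A\ge-O(\eta\ell^2\hat D)$ at every state. Thus

$$(\Delta-\Delta')/H\ge\eta\kappa\hat D-O(\eta\ell^2\delta m).$$

Take $\delta$ to be a small absolute multiple of $\chi/\ell^2$. For a small enough $c$, we have $\epsilon\le1/2$ in Case 1, and the error terms in both cases are at most $\eta\chi m$. ∎

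We now define the potential. Put

$$c_0=\frac{H\kappa}{4\alpha^2},\qquad p=\frac{4H\ell}{c_0},\qquad C_0=p(H\ell+c_0),\qquad C_1=2pH+C_0\Big(1+\frac{10H}{c_0\alpha}\Big),$$

and let $\Lambda=\max\{\Lambda^{(1)},\Lambda^{(2)}\}$, where

$$\Lambda^{(1)}=\Big(1-\frac1{2H}\Big)\bar e+p(\Delta+c_0\tau)-C_1\omega,\qquad\Lambda^{(2)}=\bar e+p\bar\Delta.$$

Let $\chi$ be the largest number in $(0,1/2]$ satisfying

$$H^2\chi(2C_0+\ell+2)\le c_0\alpha/2,\qquad8pH^2\chi\le1,\tag{19}$$

and let $\eta$ satisfy the hypothesis of Lemma E.2.

**Lemma E.3.** *With $C_2=C_1+2H+1$, we have $\Lambda'\le\Lambda-\theta\big(\frac m{4H}-C_2\omega\big)$.*

*Proof.* Note that $\bar e/(2H)+H\ell\tau\ge m/(2H)-\omega$. By Lemma E.1,

$$e+p\Delta\le\Lambda^{(1)}-\frac{\bar e}{2H}-3H\ell\tau+(2H+C_1)\omega.$$

Since $(\Lambda^{(2)})'=(1-\theta)\Lambda^{(2)}+\theta(e+p\Delta)$, the claimed bound holds for $(\Lambda^{(2)})'$.

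It remains to treat the case $(\Lambda^{(1)})'>(\Lambda^{(2)})'$. Lemma E.1 at iteration $t+1$ then gives

$$\bar e'/(2H)+(C_1-2pH)\omega\le C_0\tau'.$$

Consequently,

$$5H\omega\le c_0\alpha\tau'/2,\qquad m'\le H(2C_0+\ell+2)\tau'.\tag{20}$$

The definition of $\theta$ gives $(1-\theta)\tau=(1-\lambda)\tau'$ and $\theta=\eta\tau'/\hat D$. The first identity implies $\tau'\le2\tau$ and $m\le m'+\theta m$. The second implies

$$2\lambda\tau'=2\alpha\sqrt{\eta\hat D\,\theta\tau'}\le\tfrac12\theta\tau+4\alpha^2\eta\hat D.$$

Hence

$$\tau'-\tau=\lambda\tau'-\theta\tau\le4\alpha^2\eta\hat D-\lambda\tau'-\tfrac12\theta\tau.$$

Multiply by $c_0$ and add Lemma E.2. The terms in $\hat D$ cancel, leaving

$$
\begin{aligned}
(\Delta'+c_0\tau')-(\Delta+c_0\tau)&\le-c_0\lambda\tau'-\tfrac12c_0\theta\tau+H\eta(5\omega+\chi m)\\
&\le-\tfrac12c_0\theta\tau+H\chi\theta m.
\end{aligned}
$$

The last step uses $m\le m'+\theta m$, (19) and (20). Lemma E.1 also gives $\bar e'-\bar e\le\theta(-\bar e/H+H\ell\tau+2H\omega)$. Combining these bounds,

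$$(\Lambda^{(1)})'-\Lambda^{(1)}\le-\theta\Big(\frac{\bar e}{2H}+H\ell\tau-2H\omega-\frac m{8H}\Big),$$

which implies the claim. ∎

*Proof of part 1.* Let $C$ denote quantities that are polynomially bounded in $H,\ell,1/\alpha,1/\kappa$. The definitions and Lemma E.1 give $0\le\Lambda\le Cm$ and $m\le C(\Lambda+\omega)$. Also $m_1\le C/\eta$, because $\tau_1=\hat D_0/\eta$. Iterating Lemma E.3 yields

$$m_t\le C\omega+\frac C\eta\exp\Big(-\frac1C\sum_{k=1}^{t-1}\theta_k\Big).\tag{21}$$

In particular, $\tau_t\le C/\eta$. For $t,j\ge1$,

$$1-\sum_{k=t}^{t+j-1}\theta_k\le\prod_{k=t}^{t+j-1}(1-\theta_k)=(1-\lambda)^j\frac{\tau_{t+j}}{\tau_t}.$$

For each $t$, the right side tends to zero as $j\to\infty$. Therefore $\sum_k\theta_k=\infty$, and (21) settles the case $\omega=0$.

If $\omega>0$, then $h_t\le\eta/\omega$ gives $\tau_t\ge\alpha\omega$. Every block of $C\eta^{-1}\log\frac2{\eta\omega}$ iterations thus adds at least $1/2$ to $\sum_k\theta_k$. Equation (21) gives the stated iteration bound.

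The bound on the values is in Lemma E.1. By (18), $|\tau Z-Q^*|\le m$. Comparing an action $a$ with an optimal action gives

$$\log\pi(a|s)\le\frac{2m-V^*(s)+Q^*(s,a)}\tau.$$

If the numerator is negative, the probability bound follows from $\tau\le m$. Otherwise that bound is at least one. ∎

*Proof of part 2.* Take $\beta_0=0$, so that $\pi_t\propto e^{\beta_tr}$. Let $D(\beta)$ be the standard deviation of $r$ under the policy proportional to $e^{\beta r}$. At $\beta^\dagger=\log\frac{(1-x_N)(N-1)}{x_N}$, this policy attains $v_N$. Hence $\alpha\beta^\dagger D(\beta^\dagger)=\alpha/\alpha_c>1$. Moreover,

$$\beta_{t+1}-\beta_t\le\eta\big(1/D(\beta_t)-\alpha\beta_t\big).$$

By continuity, the right side is negative on some interval $[\beta^\dagger-\epsilon,\beta^\dagger]$. For small $\eta$, it is at most $\epsilon$ on all of $[0,\beta^\dagger]$. Thus $\beta_t\le\beta^\dagger$ for every $t$, and the zero-reward actions keep probability at least $x_N$. ∎

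## REFERENCES

[1] A. Abdolmaleki et al. Relative entropy regularized policy iteration. arXiv:1812.02256, 2018.

[2] Y. Akimoto. Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. In *GECCO*, 2012.

[3] M. Andrychowicz et al. What matters for on-policy deep actor-critic methods? A large-scale study. In *ICLR*, 2021.

[4] K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. In *ICML*, 2017.

[5] S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 70(4), 2022.

[6] G. Cui et al. The entropy mechanism of reinforcement learning for reasoning language models. arXiv:2505.22617, 2025.

[7] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In *ICML*, 2018.

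[8] X. Guo, X. Li, and R. Xu. Fast policy learning for linear quadratic control with entropy regularization. arXiv:2311.14168, 2023.

[9] D. Hafner, J. Pasukonis, J. Ba, and T. Lillicrap. Mastering diverse domains through world models. arXiv:2301.04104, 2023.

[10] G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 16(4), 1971.

[11] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[12] M. E. Khan and H. Rue. The Bayesian learning rule. *Journal of Machine Learning Research*, 24, 2023.

[13] Y. Li, G. Lan, and T. Zhao. Homotopic policy mirror descent. arXiv:2201.09457, 2022.

[14] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

[15] V. Mnih et al. Asynchronous methods for deep reinforcement learning. In *ICML*, 2016.

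[16] Y. Mroueh. Reinforcement learning with verifiable rewards: GRPO's effective loss, dynamics, and success amplification. arXiv:2503.06639, 2025.

[17] P. Nanda and Z. Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.

[18] D. Reeb and M. M. Wolf. Tight bound on relative entropy by entropy difference. *IEEE Transactions on Information Theory*, 61(3), 2015.

[19] J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. In *ICML*, 2015.

[20] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[21] N. Vieillard et al. Leverage the average: An analysis of KL regularization in reinforcement learning. In *NeurIPS*, 2020.

[22] L. Xiao. On the convergence rates of policy gradient methods. *Journal of Machine Learning Research*, 23, 2022.

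[23] Z. Zhu, R. Gao, and S. Li. Wasserstein policy gradient for entropy-regularized linear-quadratic control. arXiv:2608.07433, 2026.

[24] L. Zou, Z. Zhuang, Y. Cheng, X. Wang, and W. Zhang. Separated trust regions policy optimization method. In *KDD*, 2019.
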